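\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\m}[1]{\bm{\mathrm{#1}}}
\newcommand{\A}{\m{A}}\newcommand{\B}{\m{B}}\newcommand{\F}{\m{F}}
\newcommand{\G}{\m{G}}\newcommand{\I}{\m{I}}\newcommand{\T}{\m{T}}
\newcommand{\X}{\m{X}}\newcommand{\x}{\m{x}}\newcommand{\y}{\m{y}}
\newcommand{\uu}{\m{u}}\newcommand{\z}{\m{z}}\newcommand{\e}{\m{e}}
\newcommand{\Ph}{\bm{\Phi}}\newcommand{\Ps}{\bm{\Psi}}
\newcommand{\Om}{\bm{\Omega}}\newcommand{\Sg}{\bm{\Sigma}}
\newcommand{\bxi}{\bm{\xi}}\newcommand{\bze}{\bm{\zeta}}
\newcommand{\sJ}{\mathsf{J}}\newcommand{\sC}{\mathsf{C}}\newcommand{\sD}{\mathsf{D}}
\newcommand{\cH}{\mathcal{H}}\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}\newcommand{\cE}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}\newcommand{\tp}{^{\mathsf T}}
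\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}

\begin{document}
\title{Universal Compressed Sensing with Dithered Scalar Quantization:\\
A Factor--$e$ Loss at High Rate in the Sparse Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider sparse sources encoded by linear measurements, dithered uniform
scalar quantization and ideal Slepian--Wolf coding, when only the decoder knows
the sparsity basis. The coefficients are i.i.d. with a discrete--continuous
law, the number and total power of the measurements are at most linear in the
signal length, and the high--rate limit is taken after the large system limit.
For sparsity rate $\gamma$, we prove that no sensing matrix brings the
distortion below $e^2(1-\gamma)^{1/\gamma}$ times the distortion--rate
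function. For one encoder, with or without side information, and $\mu$
measurements per unknown coefficient, $3\le\mu\le1/\gamma$, this bound is
attained to within a factor $\exp(2e^{-\mu^2/2})$. For any fixed number of
separate encoders, the lower bound still holds for the sum rate, and Gaussian
matrices lose at most $\exp(1+2e^{-\mu^2/2})$ when $\mu\ge3$. Hence, as
$\gamma\to0$ and $\mu\to\infty$, the optimal loss tends to exactly $e$, that is,
$4.34$~dB or $0.72$~bit per degree of freedom. Finally, for a single
Bernoulli--Gaussian source and $\mu\ge12\ln(e/\gamma)$, the high--rate
performance of Gaussian matrices is reached by symbol--wise Slepian--Wolf
coding and a message--passing decoder of quadratic complexity.
\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{A}{sensor} in a wireless network can afford little computation,
cannot talk to its neighbors, and often has no model of the signal it observes.
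The fusion center has the model, the computing power and the readings of the
other sensors. It is natural to let each sensor apply a fixed operation and to
leave every use of the model to the decoder. One would like to know how many
bits this division of labor costs.

Compressed sensing (CS) \cite{donoho,candes} provides such an operation, since
the measurements can be taken without knowing the basis in which the signal is
sparse. Distributed CS \cite{baron} extends it to correlated signals. Once the
measurements are quantized, however, the rate--distortion (RD) performance is
poor if they are encoded one by one \cite{goyal,dai}. Binning was proposed as a
remedy in \cite{pai,goyal}. Error decaying exponentially in the number of bits
was obtained with discontinuous quantizers in \cite{boufounos} and with noise
shaping in \cite{saab}. Message--passing reconstruction was analyzed in
\cite{kamilov}, and Gaussian codebooks in \cite{kipnis}. A bit--plane
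Slepian--Wolf (SW) architecture was developed in \cite{goukh}, without a claim
of RD optimality.

Coluccia, Roumy and Magli \cite{crm} asked for the best high--rate performance
of single--source and distributed CS. They studied the chain formed by a
Gaussian matrix, a uniform scalar quantizer and an entropy or SW coder. They
computed its performance when the coder treats the measurements as i.i.d.
Gaussian symbols and an oracle performs least squares on the true support. Both
choices restrict the decoder, and the matrix is not optimized. The optimum of
the chain is therefore not determined by their formulas.

In this paper we compute that optimum, for dithered quantizers and under the
assumptions of Definitions~\ref{def:sparse}--\ref{def:rd}
and~\ref{def:corr}. We measure it by the ratio between its distortion and the
distortion--rate function of an encoder that knows the model. First, we show
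that at high rate this ratio is at least $e^2(1-\gamma)^{1/\gamma}$ for every
admissible sensing matrix. For one encoder and overmeasuring rate
$3\le\mu\le1/\gamma$, the logarithm of the optimal ratio exceeds that of the
bound by at most $2e^{-\mu^2/2}$. For very sparse signals, the familiar
$1.53$~dB of scalar quantization thus becomes $4.34$~dB. Second, we show that
the sum rate of separate encoders has the same loss $e$ as $\gamma\to0$ and
$\mu\to\infty$, relative to a joint encoder. Third, for a Bernoulli--Gaussian
source and $\mu\ge12\ln(e/\gamma)$, we show that efficient decoding costs
nothing at high rate relative to optimal decoding of the same Gaussian
measurements.

The closest earlier result is the formula of Barbier \emph{et al.}
\cite{barbier} for generalized linear models. It gives the mutual information
for an i.i.d. matrix and an i.i.d. signal under a fixed scalar channel, and so
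offers another route to the single--source Gaussian case. It says nothing
about other matrices. Formulas for orthogonally invariant matrices were
postulated in \cite{reeves}. Our converse needs a formula for an arbitrary
matrix followed by uniform noise. We prove one with the adaptive interpolation
method of \cite{bm,barbier}, using log--concavity for the concentration step.
To our knowledge, neither the constant $e$ nor a sharp converse over all sensing
matrices has appeared before.

Section~\ref{sec:background} fixes the notation and recalls known facts.
Sections~\ref{sec:single} and~\ref{sec:dist} state the single--source and
distributed results. Section~\ref{sec:num} evaluates them for the parameters of
\cite{crm}, and Section~\ref{sec:concl} concludes. Complete proofs are in the
appendices.

\section{Background}\label{sec:background}

\subsection{Notation and definitions}

Boldface letters are vectors and matrices. The Euclidean and operator norms are
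written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. Entropies are in
nats, and $h_b$ is the binary entropy function. The symbols $Z$ and $\z$ denote
standard Gaussian variables. The symbols $U$ and $\uu$ denote variables uniform
on $[-\frac12,\frac12]$ and $[-\frac12,\frac12]^M$. They are independent of
everything else. For $\T\succeq0$ and $s>0$, let
\begin{equation}
\cH(\T)=h(\uu+\T^{1/2}\z),\qquad H_1(s)=h(U+sZ),\qquad L(s)=sH_1'(s).
\end{equation}
By Lemma~\ref{lem:scalar} below, $L$ increases from $0$ to $1$. For $\mu>1$ we
may thus define the continuous function
\begin{equation}
\beta(\mu)=\mu H_1(s_\mu),\qquad\text{where } L(s_\mu)=1/\mu .
\end{equation}

\subsection{Dithered quantization and Slepian--Wolf coding}

Let $\m w$ be uniform on $[0,1)^M$ and known at both ends, and let
$\m q=\lfloor\Ph\x+\m w\rfloor$ entrywise. Unequal step sizes are absorbed in
the rows of $\Ph$. The vector $\y=\m q-\m w+\frac12\m 1$ determines
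$(\m q,\m w)$ and satisfies \cite{zf}
\begin{equation}\label{eq:dither}
\y=\Ph\x+\uu,\qquad H(\m q\mid\m w,\Ph,\mathcal Z)=h(\y\mid\Ph,\mathcal Z)
\end{equation}
for any side information (SI) $\mathcal Z$ independent of the dither. Over many
independent blocks, random binning conveys $\m q$ at any rate above this
entropy \cite{sw,cover}. The encoder needs to know the rate, but not the model.
If the entries of $\m q$ are shared among several encoders, the same entropy is
the optimal sum rate.

\subsection{Compressed sensing at high rate}

Suppose that a coefficient is zero with probability $1-\gamma$ and otherwise
has differential entropy $h_0$. Its RD function is $R_0(D)+o(1)$ as $D\to0$
\cite{glz}, where
\begin{equation}\label{eq:R0single}
R_0(D)=h_b(\gamma)+\gamma h_0-\frac\gamma2\ln\frac{2\pi eD}{\gamma}.
\end{equation}
Entropy--coded scalar quantization of the coefficients themselves multiplies the
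distortion by $\pi e/6$, or $1.53$~dB \cite{gish}. It requires the basis at the
encoder. For $M=\mu\gamma N$ Gaussian measurements, nonzero coefficients of
variance $\sigma^2$ and $R_{\rm m}$ bits per measurement, the oracle curve of
\cite{crm} is
\begin{equation}\label{eq:crm}
D=\frac{\pi e}{6}\,\frac{\gamma\sigma^2}{\mu-1}\,2^{-2R_{\rm m}} .
\end{equation}

\section{Rate--Distortion Functions of Single--source Compressed Sensing}
\label{sec:single}

We first describe the entropy of quantized Gaussian measurements, and then use
it to bound the performance of every sensing matrix.

\subsection{System model}

\begin{definition}\label{def:sparse}
\emph{(Sparse source).} The source is $\x=\Ps\bm\theta\in\R^N$, with $\Ps$
orthogonal. The entries of $\bm\theta$ are i.i.d. Each is zero with probability
$1-\gamma$, where $0<\gamma<1$, and is otherwise drawn from a density with
finite variance and finite entropy $h_0$.
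\end{definition}

\begin{definition}\label{def:enc}
\emph{(Universal scalar encoder).} An encoder is a sequence of possibly random
matrices $\Ph\in\R^{M\times N}$, independent of the source, whose law does not
depend on $\Ps$. We require $\PP(\|\Ph\|_F^2\le cN)\to1$ for some constant $c$.
The decoder knows $\Ps$, $\Ph$ and $\m w$. The rate is
$N^{-1}H(\m q\mid\m w,\Ph)$ and the distortion is
$N^{-1}\E\|\x-\E[\x\mid\m q,\m w,\Ph]\|^2$.
\end{definition}

The constant $c$ may depend on the target distortion in any way. It only keeps
the average resolution of the quantizers bounded as $N$ grows.

\begin{definition}\label{def:rd}
\emph{(Operational RD function and loss).} $R_\mu(D)$ is the infimum of
$\limsup_N\sup_{\Ps}(\text{rate})$ over the encoders with $M\le\mu\gamma N$ and
$\limsup_N\sup_{\Ps}(\text{distortion})\le D$. The loss is
\[
\Lambda_\mu(D)=\exp\{2[R_\mu(D)-R_0(D)]/\gamma\}.
\]
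We write $\Lambda^{\mathsf G}_\mu(D)$ when the infimum is restricted to
$\Ph=\G/(\Delta\sqrt N)$, where $\G$ has $\lfloor\mu\gamma N\rfloor$ rows of
i.i.d. $\N(0,1)$ entries and $\Delta>0$ is a constant.
\end{definition}

Since $R_\mu(D)=R_0(D/\Lambda_\mu(D))$, the loss is the ratio of distortions at
equal rate.

\subsection{Rate of the measurement vector}

The Gaussian limit in \cite{crm} concerns finitely many measurements, averaged
over the matrix. The decoder knows the matrix, so we need the entropy of all the
measurements given the matrix.

\begin{theorem}\label{th:entropy}
\emph{(CS: Entropy of correlated Gaussian measurements).} Fix $c,v>0$. Let
$\A=N^{-1/2}\sum_l\F_l\G\B_l$ be an $M\times K$ matrix, where the sum has at
most $c$ terms and $\G$ has i.i.d. $\N(0,1)$ entries. Assume that $M,K\le cN$
and that the deterministic factors satisfy $\|\B_l\|\le c$ and
$\|\F_l\|_F^2\le cN$. Let $\cS(\X)=\E[\A\X\A\tp]$. Then, uniformly over such
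matrices,
\begin{equation}\label{eq:entropy}
\E\,\cH(v\A\A\tp)=\min_{\X\succ0}\Big\{\cH(\cS(\X))
+\frac12\Big[\frac{\tr\X}{v}-K-\ln\det\frac{\X}{v}\Big]\Big\}+o(N).
\end{equation}
The minimum is attained at some $\X\preceq v\I$.
\end{theorem}

\noindent\textbf{Sketch of proof.} The matrix is gradually replaced by Gaussian
noise on the output side and by a sharper prior on the input side. The posterior
is a Gaussian law restricted to a convex set, so the error terms are controlled
by the Poincar\'e inequality. The details are in Appendix~\ref{app:entropy}.
\hfill$\square$

The left side of \eqref{eq:entropy} is $h(\A\bxi+\uu\mid\A)$ for
$\bxi\sim\N(\m0,v\I)$. The function $\cH$ has no closed form. The converse uses
scalar quantization only through part (a) of the next lemma, which is proved in
Appendix~\ref{app:scalar}.

\begin{lemma}\label{lem:scalar}
\emph{(Entropy of dithered scalar quantizers).}\\
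\emph{(a)} $\cH(\lambda^2\T)\le\lambda\cH(\T)$ for all $\T\succeq0$ and
$\lambda\ge1$.\\
\emph{(b)} $L$ is smooth and strictly increasing from $0$ to $1$, and $L(s)/s$
is bounded and nonincreasing. If $L(s)\le1/3$, then $sL'(s)\ge0.9L(s)$.\\
\emph{(c)} $\beta(\mu)\ge1$, and $\beta(\mu)\le1+e^{-\mu^2/2}$ for $\mu\ge3$.
\end{lemma}

\subsection{Rate--distortion functions of the reconstruction}

\begin{theorem}\label{th:single}
\emph{(CS: Optimal loss at high rate).} Under
Definitions~\ref{def:sparse}--\ref{def:rd}, for every $\mu>1$,
\begin{align}
\liminf_{D\to0}\Lambda_\mu(D)&\ge e^2(1-\gamma)^{1/\gamma},\label{eq:lower}\\
\limsup_{D\to0}\Lambda_\mu(D)&\le e^{2\beta(\mu)}(1-\gamma)^{1/\gamma}
\qquad\text{if }\mu\gamma\le1,\label{eq:upper}\\
\lim_{D\to0}\Lambda^{\mathsf G}_\mu(D)&=e^{2\beta(\mu)-1}.\label{eq:gauss}
\end{align}
All three right--hand sides tend to $e$ as $\gamma\to0$ and $\mu\to\infty$.
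\end{theorem}

\noindent\textbf{Sketch of proof.} Take $\Ps$ uniformly distributed. Its $K$
active columns, multiplied by the square root of an independent Wishart matrix,
are Gaussian. Theorem~\ref{th:entropy} then applies to any $\Ph$. Comparing a
minimizer $\X$ with its multiples, Lemma~\ref{lem:scalar}(a) gives
$\cH(\cS(\X))\ge K-\tr\X/v$. This is half a nat per coefficient more than the
Shannon bound allows for. Removing the Wishart factor gives \eqref{eq:lower}.
For \eqref{eq:upper} we use rows of a random orthogonal matrix, and a small
fraction of Gaussian rows to select the support. The details are in
Appendices~\ref{app:converse} and~\ref{app:ach}.\hfill$\square$

For Gaussian nonzero coefficients, \eqref{eq:gauss} reads, in the units of
\eqref{eq:crm},
\begin{equation}\label{eq:true}
D\sim e^{2\beta(\mu)-1}\,e^{2h_b(\gamma)/\gamma}\,\gamma\sigma^2\,
2^{-2\mu R_{\rm m}} .
\end{equation}
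The exponent is $\mu$ times that of \eqref{eq:crm}. So \eqref{eq:crm} ceases to
be a lower bound once the SW decoder uses the signal model. Ignorance of the
support costs its entropy $h_b(\gamma)$, which an informed encoder also pays.
Moreover, $\beta$ is smallest in the limit $\mu\to\infty$: many coarse
measurements are at least as good as few fine ones.

The decoder in Theorem~\ref{th:single} searches over all supports. This can be
avoided when $M$ is of the usual order $K\ln(N/K)$.

\begin{theorem}\label{th:amp}
\emph{(CS: Symbol--wise coding and message passing).} In
Definition~\ref{def:sparse}, let the nonzero entries be $\N(0,\sigma^2)$. Let
$\mu\ge12\ln(e/\gamma)$ and $\eps>0$. For every small enough $D$, there is a
Gaussian encoder as in Definition~\ref{def:rd} with the following properties.
Its output splits into a sequence of $O(N)$ symbols. For each symbol, the
decoder computes one real number from $\Ps$, $\Ph$, the dither and the earlier
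symbols. The entropies of the symbols, each conditioned on its own number, sum
to at most
\[
N\big[R_0(D)+\gamma\big(\beta(\mu)-\tfrac12\big)+\eps\big]+o(N).
\]
These numbers and an estimate with distortion at most $D+o(1)$ are computed with
$O(N^2)$ arithmetic operations and evaluations of scalar functions.
\end{theorem}

\noindent\textbf{Sketch of proof.} Bit planes are sent in small batches, from
coarse to fine. Each batch is predicted by message passing from the other
batches. State evolution has a unique fixed point throughout, so the rates add
up to a potential evaluated at the last stage. The details are in
Appendix~\ref{app:amp}.\hfill$\square$

All symbols after the coarsest plane are bits. Across independent blocks, each
is a memoryless binary SW problem, for which polar codes are efficient
\cite{arikan}.

\section{Rate--Distortion Functions of Distributed Compressed Sensing}
\label{sec:dist}

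\subsection{Distributed system model}

\begin{definition}\label{def:corr}
\emph{(Correlated sparse sources).} There are $J$ sources
$\x_j=\Ps\bm\theta_j$. Let $\Theta_i\in\R^J$ collect their $i$-th coefficients,
and let $S_i$ be Euclidean--valued SI known at the decoder. The pairs
$(\Theta_i,S_i)$ are i.i.d. copies of $(\Theta,S)$, with
$\E\|\Theta\|^2<\infty$. There is a label $P$, a function of $(\Theta,S)$ with
finitely many values, such that
\[
\Theta=\m a_P(S)+\m V_P\,\zeta .
\]
Here $\m V_p$ is a $J\times k_p$ matrix with orthonormal columns and $k_p\ge0$.
When $k_p>0$, the vector $\zeta\in\R^{k_p}$ has finite second moment and finite
entropy $h(\zeta\mid P=p,S)$. Let
\[
\gamma=\PP(k_P>0),\qquad \kappa=\E k_P,\qquad
\kappa_j=\E\|\text{row $j$ of }\m V_P\|^2,
\]
so that $\sum_j\kappa_j=\kappa$. We assume $0<\gamma<1$ and $\kappa_j>0$ for
all $j$.
\end{definition}

This covers the common--plus--innovation model of \cite{baron,crm} with Gaussian
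components and supports drawn independently across coordinates. The supports may
overlap. If all sources are encoded, the label is the subspace spanned by the
active components. In the setting of \cite{crm}, the decoder knows $\x_2$ and
only $\x_1$ is encoded. Then $J=1$, $S$ is the coefficient of $\x_2$, and the
label tells whether $\Theta$ is zero, equal to $S\ne0$, or neither.

Encoder $j$ applies a matrix $\Ph_j$ to $\x_j$. We stack the sources into $\x$
and let $\Ph$ be block diagonal. Definitions~\ref{def:enc} and~\ref{def:rd}
carry over, with the SI added to every conditioning and with $\kappa$ in place
of $\gamma$. Thus the rate is the sum rate, the distortion is the total one,
$M\le\mu\kappa N$, and $\Lambda_\mu=\exp\{2[R_\mu-R_0]/\kappa\}$, where now
\begin{equation}\label{eq:R0}
R_0(D)=H(P\mid S)+h(\zeta\mid P,S)-\frac\kappa2\ln\frac{2\pi eD}{\kappa}.
\end{equation}
Up to $o(1)$, this is the RD function of a joint encoder that knows $\Ps$ and
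the SI. It is achieved by describing $P$ and $\zeta+\sqrt{D/\kappa}\,\z$. It is
a lower bound by the Shannon bound and Lemma~\ref{lem:label}.

\subsection{Rate--distortion functions of the reconstruction}

\begin{theorem}\label{th:dist}
\emph{(Distributed CS: Optimal sum--rate loss at high rate).} Under
Definition~\ref{def:corr}, for every $\mu>1$,
\begin{equation}\label{eq:dist}
e^2(1-\gamma)^{1/\gamma}\le\liminf_{D\to0}\Lambda_\mu(D)
\le\limsup_{D\to0}\Lambda_\mu(D)\le e^{2\beta(\mu)-1}.
\end{equation}
The lower bound holds even if $\Ph$ is not block diagonal. The upper bound is
achieved by independent Gaussian matrices, encoder $j$ taking
$\lfloor\mu\kappa_jN\rfloor$ measurements. If $J=1$, then $\kappa=\gamma$, and
\eqref{eq:upper} and \eqref{eq:gauss} hold in the presence of SI.
\end{theorem}

\noindent\textbf{Sketch of proof.} For the converse, the basis vectors carrying
different labels are drawn inside orthogonal random subspaces, which makes them
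conditionally independent. For achievability, the steps are tuned so that the
minimizer in \eqref{eq:entropy} is a multiple of the identity. This is the error
covariance that a joint encoder would choose. The details are in
Appendices~\ref{app:converse} and~\ref{app:ach}.\hfill$\square$

As $\gamma\to0$ and $\mu\to\infty$, both ends of \eqref{eq:dist} tend to $e$.
In this limit, separating the encoders adds nothing to the loss. For disjoint
supports, $\kappa_jN$ is the expected size of the $j$-th innovation plus $1/J$
of that of the common component. A sensor may therefore take fewer measurements
than its own signal has nonzero coefficients.

\section{Numerical Results}\label{sec:num}

We evaluate the bounds for the ratios in the two experiments of \cite{crm},
taking the supports to be disjoint. These are values of asymptotic formulas; no
simulation was run. $K_{\mathsf C}$ and $K_{\mathsf I}$ are the sizes of the
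common and innovation supports.

\begin{center}
\begin{tabular}{llcccc}
\hline
$(N,K_{\mathsf C},K_{\mathsf I},M)$ & SI & $\gamma$ & $\mu$ &
Best matrix & Gaussian matrix\\
\hline
$(512,8,8,128)$ & none & $1/32$ & $8$ & $4.27$ dB & $4.34$ dB\\
$(512,8,8,128)$ & $\x_2$ & $1/64$ & $16$ & $4.31$ dB & $4.34$ dB\\
$(1024,16,8,256)$ & none & $3/128$ & $32/3$ & $4.29$ dB & $4.34$ dB\\
$(1024,16,8,256)$ & $\x_2$ & $1/128$ & $32$ & $4.33$ dB & $4.34$ dB\\
\hline
\end{tabular}
\end{center}

In every row, \eqref{eq:lower} and \eqref{eq:upper} differ by less than
$10^{-12}$~dB. No admissible matrix improves on a Gaussian one by as much as
$0.1$~dB.

\section{Conclusions}\label{sec:concl}

With dithered uniform scalar quantization and lossless SW coding, the optimal
high--rate loss of universal CS tends to a factor $e$ for very sparse signals
and large overmeasuring rate. This holds for one source, with SI, and for the
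sum rate of several encoders.

Some questions remain open. At fixed $\gamma$ and $\mu\ge3$, our bounds on
$\ln\Lambda_\mu$ differ by at most $2e^{-\mu^2/2}$ for one encoder with
$\mu\gamma\le1$, but by roughly a further $\gamma/2$ for several encoders. The
converse does not cover undithered, nonuniform or vector quantizers. Efficient
decoding is proved only for a single Bernoulli--Gaussian source.

\appendices

\section{Proof of Lemma~\ref{lem:scalar}}\label{app:scalar}

\emph{(a)} Let $\varphi(p)=-p\ln p$. For a real variable $X$ of finite variance,
put
\[
\cE_X(\ell)=\int\varphi\big(\PP(a<X\le a+\ell)\big)\,da
=\ell\,h(X/\ell+U)\ge0 .
\]
The intervals $(a,a+\ell+t]$ and $(a+t,a+\ell+2t]$ have probabilities that lie
between those of their intersection and their union, and that have the same sum.
Concavity of $\varphi$ gives $\cE_X(\ell)+\cE_X(\ell+2t)\le2\cE_X(\ell+t)$. A
nonnegative function on $(0,\infty)$ with this property is nondecreasing. Hence
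$h(\lambda X+U)/\lambda$ is nonincreasing in $\lambda$. By averaging, the same
holds for conditional entropies.

Let $(X_1,\dots,X_M)\sim\N(\m0,\T)$ with $\T\succ0$, and let
$Y_i=\lambda_iX_i+U_i$. The entropy $h(\y)$ is smooth in the $\lambda_i>0$.
Conditioning on the other coordinates,
\[
\lambda_i\frac{\partial h(\y)}{\partial\lambda_i}
\le h(Y_i\mid Y_k,\,k\ne i)\le h(Y_i\mid Y_k,\,k<i).
\]
Sum over $i$ at $\lambda_1=\dots=\lambda_M=\lambda$. This gives
$\lambda\frac{d}{d\lambda}\cH(\lambda^2\T)\le\cH(\lambda^2\T)$, which integrates
to (a). Singular $\T$ follows from the continuity bound \eqref{eq:smooth} below.

\emph{(b), (c)} For a Gaussian channel of signal--to--noise ratio $\rho$, let
$V$ be the posterior variance of the input. The derivative of the mutual
information in $\rho$ is $\E V/2$, and that of $\E V$ is $-\E V^2$ \cite{gwsv}.
With input $U$ and $\rho=s^{-2}$, this gives $L(s)=1-\rho\E V$. A Gaussian
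truncated to an interval has $0<V<1/\rho$. So $\rho\E V$ is strictly increasing
in $\rho$, and it vanishes as $\rho\to0$.

Now write $\cE=\cE_Z$ and $\ell=1/s$. Then
\begin{equation}\label{eq:HL}
H_1=\cE/\ell,\qquad L=\cE/\ell-\cE',\qquad sL'=L+\ell\cE'' .
\end{equation}
Splitting the integral at $a=-\ell/2$ and using dominated convergence,
\[
\cE(\infty)=\int h_b(\PP(Z\le a))\,da
\ge4\ln2\int\PP(Z\le a)\PP(Z>a)\,da=\frac{4\ln2}{\sqrt\pi}>1.56 ,
\]
and $\cE(\infty)$ is finite. In particular $L(s)\le\cE(\infty)s$, and
$\beta\ge1$ because $\cE'\ge0$. Differentiating twice,
\[
0\le-\cE''(\ell)=\int\frac{e^{-a^2-\ell^2/4}\,da}{2\pi\,\PP(|Z-a|\le\ell/2)}
\le\frac{e^{-\ell^2/4}}{\sqrt{2\pi}\,\PP(|Z|\le\ell/2)},
\]
where we used $\PP(|Z-a|\le\ell/2)\ge e^{-a^2/2}\PP(|Z|\le\ell/2)$. Thus
$sL'\le L$. For $\ell\ge3$ we obtain, by two integrations,
\[
-\cE''\le\tfrac12e^{-\ell^2/4},\qquad \cE'\le\ell^{-1}e^{-\ell^2/4},\qquad
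\cE(\infty)-\cE\le2\ell^{-2}e^{-\ell^2/4}.
\]
Hence $\ell L=\cE-\ell\cE'>3/2$ for $\ell\ge4.5$. Since $L$ decreases in $\ell$,
$L\le1/\mu\le1/3$ forces $\ell>3\mu/2\ge4.5$. Then \eqref{eq:HL} gives
$sL'/L\ge1-\ell^2e^{-\ell^2/4}/3\ge0.9$. At $s=s_\mu$ it gives
$\beta-1=\mu\cE'\le e^{-9\mu^2/16}$.\hfill$\square$

\section{Proof of Theorem~\ref{th:entropy}}\label{app:entropy}

\subsection{Smoothing and Gaussian identities}

For $\eta>0$ let $\cH_\eta(\T)=\cH(\T+\eta^2\I)$. By data processing,
\begin{equation}\label{eq:smooth}
0\le\cH_\eta(\T)-\cH(\T)=I(\z';\uu+\T^{1/2}\z+\eta\z')\le MH_1(\eta).
\end{equation}
Since $H_1(\eta)\to0$ as $\eta\to0$, it suffices to prove \eqref{eq:entropy} for
$\cH_\eta$, with an error $O(\sqrt N)$ whose constant depends on $c,v,\eta$.
The last claim of the theorem holds because lowering to $v$ the eigenvalues of
$\X$ that exceed $v$ increases neither term.

Fix a deterministic $\A$, $\T\succeq0$ and $0\prec\Sg\preceq v\I$. Let
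\[
\y=\A\bxi+\T^{1/2}\z+\eta\z'+\uu,\qquad \bxi\sim\N(\m0,\Sg),\qquad
\bm\Gamma=\A\Sg\A\tp+\T+\eta^2\I .
\]
Let $p$ be the density of $\y$ and $\sJ=-\nabla^2\ln p(\y)$. The density is
log--concave \cite{bl} and is a Gaussian convolution, so
$0\preceq\sJ\preceq\eta^{-2}\I$. Integrating the heat equation
$dp=\frac12\tr(d\bm\Gamma\,\nabla^2p)$ by parts gives de Bruijn's identity and
its derivative (see \cite{pp}):
\begin{equation}\label{eq:debruijn}
d\cH(\bm\Gamma)=\tfrac12\tr(\E\sJ\,d\bm\Gamma),\qquad
d\,\E\sJ=-\E[\sJ\,d\bm\Gamma\,\sJ].
\end{equation}
As $\sJ\succeq0$, the function $\cH_\eta$ is concave. The posterior mean is
$\hat\bxi=-\Sg\A\tp\nabla\ln p(\y)$. Its Jacobian and the posterior covariance
are
\begin{equation}\label{eq:tweedie}
\sD=\Sg\A\tp\sJ,\qquad \sC=\Sg-\Sg\A\tp\sJ\A\Sg .
\end{equation}
Consequently $0\preceq\sC\preceq v\I$ and
$\sD\sD\tp\preceq\eta^{-2}(\Sg-\sC)\preceq v\eta^{-2}\I$.

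\begin{lemma}\label{lem:conc}
Let $\m Q$ be symmetric with $\|\m Q\|\le1$, and let
$W=(\bxi-\hat\bxi)\tp\m Q(\bxi-\hat\bxi)$.\\
\emph{(a)} $\Var(W\mid\y)\le4v^2K$ and
$\Var(\tr\m Q\sC)\le4v^2K(1+\eta^{-2})$.\\
\emph{(b)} The gradient of $\A\mapsto\E\tr\m Q\sC$ has operator norm at most
$2v^{3/2}/\eta$.\\
\emph{(c)} If $\Sg$ is a multiple of $\I$, then for fixed noises
$\bxi\mapsto\bxi-\hat\bxi$ is $1$--Lipschitz.
\end{lemma}

\begin{IEEEproof}
(a) Write $\y=\m E\m g+\uu$, where $\m g=(\Sg^{-1/2}\bxi,\z,\z')$ is standard
Gaussian. Given $\y$, the law of $\m g$ is the standard Gaussian restricted to a
convex set. It therefore satisfies $\Var f\le\E\|\nabla f\|^2$ \cite{bl}. This
gives $\Cov(\m g\mid\y)\preceq\I$ and $\Var(W\mid\y)\le4v\tr\sC\le4v^2K$.

Replacing $\y$ by $\y+\m E\m a$ tilts the posterior by $e^{-\m a\tp\m g}$ and
translates it by $\m a$. So $k(\y)=\tr\m Q\sC$ satisfies
$\m E\tp\nabla k=-\Cov(W,\m g\mid\y)$, and $\|\m E\tp\nabla k\|^2\le4v^2K$. One
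block of $\m E$ is $\eta\I$, hence $\|\nabla k\|^2\le4v^2K/\eta^2$. Apply the
Poincar\'e inequality, with constant $1$, to the pair $(\m g,\uu)$.

(b) By \eqref{eq:debruijn} and \eqref{eq:tweedie}, $d\,\E\sC$ is
$-\E[\sD\,d\A\,\sC]$ plus its transpose. The gradient is therefore
$-2\E(\sC\m Q\sD)\tp$.

(c) The Jacobian is $\I-\sD\A=\sC\Sg^{-1}$, whose norm is at most $1$.
\end{IEEEproof}

\subsection{Interpolation}

Let $\A$ be random as in the theorem. For $t\in[0,1]$, $\T\succeq0$ and
$0\prec\Sg\preceq v\I$, define
\[
f(t,\T,\Sg^{-1})=\E\,\cH_\eta(t\A\Sg\A\tp+\T)+\tfrac12\ln\det(v\Sg^{-1}).
\]
Let $\sJ,\sC,\sD$ refer to the matrix $\sqrt t\,\A$, and let expectations
include $\A$. By \eqref{eq:debruijn} and \eqref{eq:tweedie},
\begin{equation}\label{eq:grads}
\nabla_{\T}f=\tfrac12\E\sJ,\qquad \nabla_{\Sg^{-1}}f=\tfrac12\E\sC,\qquad
\partial_tf=\tfrac12\E\tr(\sJ\A\Sg\A\tp).
\end{equation}
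Write $\A=\sum_ag_a\A_a$, where the $g_a$ are the entries of $\G$. Integrate by
parts in $g_a$, using \eqref{eq:debruijn} with
$\partial_a\bm\Gamma=t(\A_a\Sg\A\tp+\A\Sg\A_a\tp)$. This gives
\begin{align*}
2\partial_tf&=\sum_a\E\tr\big[\sJ\A_a\Sg\A_a\tp
-t\,\sJ\A\Sg\A_a\tp\sJ\A_a\Sg\A\tp-t\,\sJ\A_a\Sg\A\tp\sJ\A_a\Sg\A\tp\big]\\
&=\E\tr[\sJ\,\cS(\sC)]-\sum_a\E\tr(\A_a\sD\A_a\sD).
\end{align*}
The last sum equals
$N^{-1}\sum_{l,k}\E\tr[(\B_l\sD\F_k)\tp\B_k\sD\F_l]$. It is $O(1)$, because
$\|\sD\|=O(1)$. The first term is
\[
\frac1N\sum_{l,k}\E\big[\tr(\B_l\sC\B_k\tp)\,\tr(\sJ\F_l\F_k\tp)\big],
\qquad\text{with}\quad |\tr(\sJ\F_l\F_k\tp)|\le cN/\eta^2 .
\]
Given $\A$, the variance of $\tr(\B_l\sC\B_k\tp)$ is $O(N)$ by
Lemma~\ref{lem:conc}(a). By Lemma~\ref{lem:conc}(b), its conditional mean has a
gradient in $\G$ of Frobenius norm $O(N^{-1/2}\sum_l\|\F_l\|_F)=O(1)$. So that
mean has variance $O(1)$. Therefore, uniformly in $t,\T,\Sg$,
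\begin{equation}\label{eq:HJ}
2\partial_tf=\tr[\m R\,\E\sC]+O(\sqrt N),\qquad \m R:=\cS^*(\E\sJ)\succeq0,
\end{equation}
where $\cS^*$ is the adjoint of $\cS$.

For $u\in[0,1]$, follow the path $t=1-u$ with
\[
\frac{d\T}{du}=\cS(\X),\qquad \frac{d\Sg^{-1}}{du}=\m R,\qquad
\T(0)=\m0,\qquad \Sg(0)=v\I .
\]
Here $\X$ is either a constant positive definite matrix or
$(v^{-1}\I+\m R)^{-1}$. In both cases the right--hand sides are continuous,
bounded and positive semidefinite. By Peano's theorem there is a solution that
stays in the domain of $f$. By \eqref{eq:grads} and \eqref{eq:HJ},
$df/du=\frac12\tr(\m R\X)+O(\sqrt N)$ along it. Integrating over $u$,
\begin{equation}\label{eq:sumrule}
\E\,\cH_\eta(v\A\A\tp)=\cH_\eta\Big(\cS\Big(\int\X\Big)\Big)
+\frac12\ln\det\Big(\I+v\int\m R\Big)-\frac12\int\tr(\m R\X)+O(\sqrt N).
\end{equation}
For all $\m R\succeq0$ and $\X\succ0$, the inequality $\ln x\le x-1$ gives
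\begin{equation}\label{eq:fenchel}
\ln\det(\I+v\m R)-\tr(\m R\X)\le\frac{\tr\X}{v}-K-\ln\det\frac\X v ,
\end{equation}
with equality at $\X=(v^{-1}\I+\m R)^{-1}$. With constant $\X$,
\eqref{eq:sumrule} and \eqref{eq:fenchel} give the upper bound in
\eqref{eq:entropy}. With the second choice, concavity of $\cH_\eta$ and of
$\ln\det$ bounds the first two terms of \eqref{eq:sumrule} below by their
averages over $u$. Equality in \eqref{eq:fenchel} then gives the lower
bound.\hfill$\square$

\section{Proof of the Converse in Theorems~\ref{th:single}
and~\ref{th:dist}}\label{app:converse}

This appendix and the next use Definition~\ref{def:corr}. It contains
Definition~\ref{def:sparse} as the case $J=1$, $S$ constant and
$P=1\{\Theta\ne0\}$. Limits are taken in the order $N\to\infty$, $D\to0$,
$\eps\to0$. Terms $o(N)$ may depend on $D$, $\eps$ and $c$. Terms $o_D(1)$
vanish as $D\to0$ for fixed $\eps$, uniformly over encoders. Constants in
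$O(\eps)$ depend only on the source and on $\mu$. All entropies and estimates
are conditioned on the matrices and on $\m S=(S_i)$.

\subsection{Preliminaries}

\begin{lemma}\label{lem:label}
For each $\eps'>0$ there are $r>0$ and a rule mapping $(\theta',S)$ to a label
with the following property. Outside an event of probability $\eps'$, the rule
returns $P$ for every $\theta'$ with $\|\theta'-\Theta\|\le r$.
\end{lemma}

\begin{IEEEproof}
Choose compact subsets of the level sets of $P$ with total probability at least
$1-\eps'$. Let $r$ be less than half of their minimum distance, and return the
label of the nearest set.
\end{IEEEproof}

Let $\m P=(P_i)$, and let $n_p$ be the number of occurrences of $p$. Call $\m P$
\emph{typical} if $|n_p-N\PP(P=p)|\le N^{2/3}$ for all $p$. This has probability
tending to one. Fix a typical $\m P$ and stack the $\zeta_i$ into
$\bze\in\R^K$, where $K=\kappa N+o(N)$. After subtracting a known vector,
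\[
\y=\A_0\bze+\uu ,
\]
and squared errors in $\bze$ equal those in $\x$. In each of the following three
settings we construct $\Om\succ0$, independent of $(\A_0,\bze,\uu)$, such that
$\A=\A_0\Om^{1/2}$ satisfies the hypotheses of Theorem~\ref{th:entropy}.

\emph{(G) Gaussian matrices.} Here $\Ph_j=\G_j/(\Delta_j\sqrt N)$ with
independent $\G_j$, which are blocks of a single $\G$. Take $\Om=\I$. Let $\B_j$
be the linear part of the map $\bze\mapsto\bm\theta_j$, and let
$\bm\Pi_j=\B_j\tp\B_j$. Then $\sum_j\bm\Pi_j=\I$ and
$\tr\bm\Pi_j=\kappa_jN+o(N)$. If encoder $j$ has $M_j$ rows,
\begin{equation}\label{eq:HG}
\cH(\cS(\X))=\sum_jM_j\,H_1\Big(\sqrt{\tr(\bm\Pi_j\X)/(N\Delta_j^2)}\Big).
\end{equation}

\emph{(O) Orthogonal rows, $J=1$.} Here $\Delta_1\Ph$ consists of $M_1<N$ rows
of a Haar orthogonal matrix. Then $\Delta_1\A_0$ consists of $M_1$ rows of a
uniform $N\times K$ orthonormal frame. For an $N\times K$ Gaussian $\G$ and
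$\Om=\G\tp\G/N$, the frame $\G\Om^{-1/2}/\sqrt N$ is uniform and independent of
$\Om$. With this representation $\A$ has the same law as in (G), and
\eqref{eq:HG} holds.

\emph{(H) Haar basis and a fixed $\Ph$ with $\|\Ph\|_F^2\le cN$.} Consider the
labels with $k_p>0$. Let $n$ be the sum of their counts and
$N_p=\lfloor Nn_p/n\rfloor$, so that $n_p/N_p\to\gamma$. Let $\m W_p$ be
disjoint $N\times N_p$ blocks of a Haar matrix. Let $\G_p$ be independent
$N_p\times n_p$ Gaussian matrices and $\Om_p=\G_p\tp\G_p/N_p$. Generate the
columns of $\Ps$ with label $p$ as $\m W_p\G_p\Om_p^{-1/2}/\sqrt{N_p}$, and
complete the basis uniformly. By left invariance, $\Ps$ is Haar. Let $\Om$ be
block diagonal with $k_p$ copies of $\Om_p$. If $\m v_{p,k}$ is the $k$-th
column of $\m V_p$, then
\[
\A\bxi=\sum_{p,k}N_p^{-1/2}\,\Ph(\m v_{p,k}\otimes\m W_p)\,\G_p\,\bxi_{p,k},
\qquad \bxi_{p,k}\in\R^{n_p}.
\]
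Conditionally on the $\m W_p$, this has the required form, with uniform
constants.

Put $\omega=1$ and $b=0$ in (G). Put $\omega=1-\gamma$ and
$b=1+\gamma^{-1}\ln(1-\gamma)$ in (O) and (H). Standard facts on Wishart
matrices \cite{tv} give, in all cases,
\[
\E\Om=\I,\qquad \|\E\Om^{-1}-\omega^{-1}\I\|\to0,\qquad
K^{-1}\E\ln\det\Om\to\ln\omega-b .
\]
Define $d=D/(\omega\kappa)$ and $c_0=h(\bze)-\frac12\E\ln\det\Om$. By
\eqref{eq:R0},
\begin{equation}\label{eq:book}
NH(P\mid S)+c_0-\tfrac K2\ln(2\pi ed)=N\big[R_0(D)+\kappa b/2\big]+o(N).
\end{equation}
Finally let $\cF(v)=\E\cH(v\A\A\tp)-\frac K2\ln(2\pi ev)$.
Theorem~\ref{th:entropy} reads
\begin{equation}\label{eq:F}
\cF(v)=\min_{\X\succ0}\Big\{g(\X)+\frac{\tr\X}{2v}\Big\}+o(N),\qquad
g(\X)=\cH(\cS(\X))-\frac K2-\frac12\ln\det(2\pi e\X).
\end{equation}

\begin{lemma}\label{lem:link}
For a fixed typical $\m P$, let $I_0=h(\y)=I(\bze;\y)$, and let $m$ be the
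minimum mean squared error of $\bze$ given $\y$. There is a function
$\vartheta$, depending only on the source, with $\vartheta(v)\to0$ as $v\to0$,
such that for every $v>0$
\[
c_0+\cF(v)-\frac{m}{2\omega v}-o(N)\le I_0\le c_0+\cF(v)+N\vartheta(v)+o(N).
\]
\end{lemma}

\begin{IEEEproof}
Condition also on $\Om$. Let $\tilde\bze=\bze-\Om^{1/2}\bxi$, with
$\bxi\sim\N(\m0,v\I)$ independent. Since $\y-\A_0\tilde\bze=\A\bxi+\uu$,
\[
I(\bze;\y,\tilde\bze)=h(\tilde\bze)-h(\Om^{1/2}\bxi)+\E\cH(v\A\A\tp)
-I(\A\bxi+\uu;\tilde\bze).
\]
The last information lies between $0$ and
$I(\bxi;\tilde\bze)=h(\tilde\bze)-h(\bze)$. Hence
\[
0\le I(\bze;\y,\tilde\bze)-c_0-\cF(v)\le h(\tilde\bze)-h(\bze).
\]
Use subadditivity over $i$, concavity of entropy in the noise variance, and
$\E\Om=\I$. The right side is then at most $N\vartheta(v)+o(N)$, where
\[
\vartheta(v)=h(\zeta+\sqrt v\,\z\mid P,S)-h(\zeta\mid P,S).
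\]
For a law with finite variance and entropy, this difference decreases to zero
with $v$ \cite{lz}. The conditional version follows by monotone convergence.
Lastly, the Gaussian bound on mutual information and the independence of $\Om$
give
\[
0\le I(\bze;\y,\tilde\bze)-I_0\le\frac1{2v}\E\tr[\Om^{-1}\Cov(\bze\mid\y)]
=\frac{m}{2\omega v}+o(N).
\]
\end{IEEEproof}

\subsection{Lower bounds}

Consider an encoder with distortion at most $D+o(1)$ for every $\Ps$. Its
worst--case rate $R$ is at least its average rate over a Haar basis, so we work
in setting (H). By \eqref{eq:dither}, $NR\ge I(\m P;\y)+h(\y\mid\m P)$. Apply
the rule of Lemma~\ref{lem:label} to each row of the optimal estimate. The
expected fraction of wrong labels is at most $\eps'+D/r^2+o(1)$. Fano's
inequality gives
\[
I(\m P;\y)\ge N[H(P\mid S)-o_D(1)]-o(N).
\]

Let a bar denote the average over the $\m W_p$, $\Ph$ and $\m P$, conditioned on
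$\m P$ being typical and on $\|\Ph\|_F^2\le cN$. This event has probability
tending to one, and entropies of $\y$ are nonnegative. So it suffices to bound
$\bar I_0$. Revealing $\m P$ cannot increase the error, hence
$\bar m\le ND+o(N)$.

Let $v=D/\eps$ and $v'=D/\eps^2$, and let $\X$ be a minimizer in \eqref{eq:F}
at $v$. Using $\X$ as a competitor at $v'$, and then Lemma~\ref{lem:link} at $v$
and $v'$, we get
\[
\frac{1-\eps}{2v}\tr\X-o(N)\le\cF(v)-\cF(v')
\le\frac m{2\omega v}+N\vartheta(v')+o(N).
\]
For $D$ small enough that $\vartheta(v')\le\eps^2$, this implies
\begin{equation}\label{eq:trace}
\overline{\tr\X}\le\kappa Nd\,(1+O(\eps))+o(N),\qquad
\overline{\tr\X}/v\le O(\eps)N+o(N).
\end{equation}
Insert $\ln\det\X\le K\ln d+\tr\X/d-K$ in the lower bound of
Lemma~\ref{lem:link}. With \eqref{eq:book} and \eqref{eq:trace}, we obtain
\begin{equation}\label{eq:conv}
R\ge R_0(D)+\frac1N\,\overline{\cH(\cS(\X))}+\frac\kappa2(b-1)
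-O(\eps)-o_D(1)-o(1).
\end{equation}

For $\lambda>1$, compare $\X$ with $\lambda^2\X$. Minimality and
Lemma~\ref{lem:scalar}(a) give
\[
0\le(\lambda-1)\cH(\cS(\X))-K\ln\lambda+(\lambda^2-1)\frac{\tr\X}{2v}.
\]
Letting $\lambda\downarrow1$ yields $\cH(\cS(\X))\ge K-\tr\X/v$. By
\eqref{eq:trace} and \eqref{eq:conv},
\[
\liminf_{D\to0}\ln\Lambda_\mu(D)\ge1+b=2+\gamma^{-1}\ln(1-\gamma).
\]
This is \eqref{eq:lower} and the lower bound in \eqref{eq:dist}. The block
structure of $\Ph$ was not used.

For the Gaussian encoder with $J=1$, the same argument in setting (G) gives
\eqref{eq:conv} with $b=0$. Now $\cH(\cS(\X))=MH_1(s)$ with
$s^2=\tr\X/(N\Delta^2)$. Stationarity in $\lambda$ gives $ML(s)=K-\tr\X/v$. By
\eqref{eq:trace} and Markov's inequality, $L(s)\ge1/\mu-O(\sqrt\eps)$ with
probability $1-O(\sqrt\eps)$. The function $H_1\circ L^{-1}$ is continuous,
nonnegative and increasing. So, in the limit, $\overline{\cH(\cS(\X))}/N$ is at
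least $\kappa\beta(\mu)$. This proves the lower bound in
\eqref{eq:gauss}.\hfill$\square$

\section{Proof of Achievability in Theorems~\ref{th:single}
and~\ref{th:dist}}\label{app:ach}

We show that $\limsup_{D\to0}\ln\Lambda_\mu\le2\beta(\mu)-1+b$ in settings (G)
and (O). This gives all the upper bounds.

Let $\mu'=\mu-\eps>1$. Encoder $j$ has $M_j=\lfloor\mu'\kappa_jN\rfloor$
\emph{main} rows, drawn as in (G) or (O). It also has
$t_j=\lfloor\mu\kappa_jN\rfloor-M_j$ independent \emph{test} rows $\Ph_j'$,
with i.i.d. $\N(0,1/(N\Delta_j^2))$ entries. In (G), the two kinds together form
one Gaussian matrix. The performance does not depend on $\Ps$.

Choose $\sigma^2>0$ with $\sigma^2\I\succeq\Cov(\zeta\mid P=p)$ for all $p$. Put
$v_0=2\sigma^2/(1-\sqrt\gamma)^2$. The smallest eigenvalue of the Wishart matrix
tends to $(1-\sqrt\gamma)^2$ \cite{tv}, so $v_0\Om\succeq\sigma^2\I$ with high
probability (w.h.p.). Define $s$ and the steps by
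\[
\mu'L(s)=1-\frac d{2v_0},\qquad \Delta_j=\frac{\sqrt{\kappa_jd}}{s}.
\]
As $D\to0$, $s\to s_{\mu'}$ and $\Delta_j^2=O(D)$. In the first three steps,
$\m P$ is typical and known, and only the main rows are used.

\emph{Step 1: the minimizer.} In \eqref{eq:HG}, replace $M_j$ by
$\mu'\tr\bm\Pi_j$ and $\Delta_j^2$ by $d\tr\bm\Pi_j/(Ns^2)$. This changes the
value by $o(N)$, uniformly over $\X\preceq2v_0\I$. Since $L$ increases, $H_1$ is
convex in $\ln s$. Together with Jensen's inequality for the logarithm, this
gives
\begin{align*}
\cH(\cS(\X))+o(N)&\ge K\mu'H_1(s)+\frac{\mu'L(s)}2\sum_j\tr\bm\Pi_j\,
\ln\frac{\tr(\bm\Pi_j\X)}{d\tr\bm\Pi_j}\\
&\ge K\mu'H_1(s)+\frac12\Big(1-\frac d{2v_0}\Big)\ln\det\frac\X d .
\end{align*}
Both inequalities are equalities at $\X=d\I$. Since
$\tr(\X/d)-\ln\det(\X/d)\ge K$, it follows that
$\cF(2v_0)\ge g(d\I)+Kd/(4v_0)-o(N)$. Using $d\I$ as a competitor at $v_0$,
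\begin{equation}\label{eq:diff}
\cF(v_0)-\cF(2v_0)\le\frac{Kd}{4v_0}+o(N).
\end{equation}

\emph{Step 2: Gaussian coefficients.} The decoder adds noise $\eta\z'$ to $\y$.
Let $\m C(\Sg)$ be the error covariance of the posterior mean, given $\A_0$,
when the coefficients are $\N(\m0,\Sg)$. It is increasing in $\Sg$, because a
Gaussian vector with larger covariance is the smaller one plus an independent
vector that may be revealed. By \eqref{eq:grads}, the smoothed version of $\cF$
has derivative $\frac12\E\tr[\Om^{-1}\m C(v\Om)]$ with respect to $1/v$. So
\eqref{eq:diff} and \eqref{eq:smooth} give
\[
\E\tr[\Om^{-1}\m C(v_0\Om)]\le Kd(1+\eps)+o(N)
\]
for a small enough constant $\eta$, depending on $D$ and $\eps$.

Restrict this expectation to the event $v_0\Om\succeq\sigma^2\I$. On it,
$\m C(v_0\Om)\succeq\m C(\sigma^2\I)$, and the latter is independent of $\Om$.
The mean of $\Om^{-1}$ restricted to this event is $(\omega^{-1}+o(1))\I$, by
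rotational invariance and the Marchenko--Pastur law. Hence
\[
\E\tr\m C(\sigma^2\I)\le ND(1+\eps)+o(N).
\]
The squared error has variance $O(N)$. Given $\A_0$, this is
Lemma~\ref{lem:conc}(a). For the dependence on $\A_0$, Lemma~\ref{lem:conc}(b)
bounds the gradient by $O(\sqrt N)$ in Frobenius norm. The law of $\A_0$
satisfies a Poincar\'e inequality with constant $O(1/N)$; in (O) this is
inherited from $SO(N)$ \cite{meckes}. So the squared error is at most
$ND(1+2\eps)$ w.h.p.

\emph{Step 3: the true coefficients.} Arrange the $\zeta_i$ with label $p$ as
the rows of an $n_p\times k_p$ matrix. The decoder draws a matrix of the same
size with i.i.d. Gaussian rows, of mean $-\E[\zeta\mid P=p]$ and covariance
$\sigma^2\I-\Cov(\zeta\mid P=p)$. It also draws a Haar rotation of $\R^{n_p}$.
Let $\m c$ collect these matrices, and let $\m O$ apply each rotation to the
columns of the corresponding block. Then
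\[
\y+\A_0\m c=(\A_0\m O^{-1})\bze'+\uu,\qquad \bze'=\m O(\bze+\m c).
\]
The matrix $\A_0\m O^{-1}$ has the law of $\A_0$ and is independent of $\bze'$.
Each block of $\bze'$ is a uniform frame times the square root of an independent
Gram matrix. By the law of large numbers, that Gram matrix divided by $n_p$
tends to $\sigma^2\I$. The same description holds for a $\N(\m0,\sigma^2\I)$
vector. Using the same frames, we couple the two within distance $o(\sqrt N)$ in
probability. By Lemma~\ref{lem:conc}(c), the estimator of Step 2 recovers
$\bze'$, and hence $\x$, with squared error at most $ND(1+3\eps)$ w.h.p.

\emph{Step 4: unknown labels.} Run this decoder for every label sequence,
returning $\m0$ for atypical ones. This gives $e^{O(N)}$ candidates, independent
of the test rows. For a candidate with errors $\e=(\e_j)$, the decoder can
compute the score
\[
\mathcal T=\sum_j\frac{N\Delta_j^2}{t_j}
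\Big(\|\Ph_j'\e_j+\uu_j'\|^2-\frac{t_j}{12}\Big),
\]
where $\uu'_j$ is the quantization noise of the test rows. For fixed $\e$, its
mean is $\|\e\|^2$. Bernstein's inequality gives
\begin{equation}\label{eq:bern}
\PP\big(|\mathcal T-\|\e\|^2|>\eps(\|\e\|^2+ND)\big)\le e^{-c_1N}.
\end{equation}
Next apply the Gaussian small--ball bound to an encoder with
$\|\e_j\|^2\ge\|\e\|^2/J$. For $\|\e\|^2\ge c_2ND$, it gives
\begin{equation}\label{eq:small}
\PP(\mathcal T\le3ND)\le(c_2ND/\|\e\|^2)^{c_3N}.
\end{equation}
The positive constants $c_1,c_2,c_3$ depend on $\eps$ but not on small $D$.

The candidate for the true labels has score at most $3ND$ w.h.p. By
\eqref{eq:small} and a union bound, the candidate of least score therefore has
squared error at most $c_4ND$ w.h.p., with $c_4$ independent of $D$. Choose
$\eps'$ so that a Hamming ball of radius $4\eps'N$ contains at most
$e^{c_1N/2}$ label sequences. Apply the rule of Lemma~\ref{lem:label} to each
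row of this candidate. If $c_4D/r^2<\eps'/2$, the result is within distance
$2\eps'N$ of $\m P$ w.h.p.

The decoder now minimizes the score over the ball of radius $2\eps'N$ around
that result. This ball contains $\m P$ and lies in the ball of radius $4\eps'N$
around $\m P$. The latter does not depend on the test rows, so the deviation
bound in \eqref{eq:bern} holds simultaneously on it w.h.p. The selected
candidate thus has squared error at most $ND(1+O(\eps))$ w.h.p.

Finally, project it onto the centered ball of squared radius
$2N\E\|\Theta\|^2$, which contains $\x$ w.h.p. Since $\|\x\|^2/N$ is uniformly
integrable, the distortion is at most $D(1+O(\eps))+o(1)$.

\emph{Step 5: the rate.} We have $NR\le NH(P\mid S)+h(\y\mid\m P)$, where $\y$
now includes the test rows. The Gaussian entropy bound is $O(N)$ for every
$\m P$, so atypical sequences contribute $o(N)$. Given $\m P$ and the main rows,
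the projected estimate of Step 3 predicts each test measurement with mean
squared error $O(1)$, uniformly in small $D$ and $\eps$. The test rows therefore
contribute $O(\eps)N$. For the main rows, use Lemma~\ref{lem:link} with
$v=\sqrt D$ and the competitor $d\I$:
\[
I_0\le c_0+K\Big[\mu'H_1(s)-\frac12-\frac12\ln(2\pi ed)+\frac d{2v}\Big]
+N\vartheta(v)+o(N).
\]
By \eqref{eq:book},
\[
R\le R_0(D)+\frac\kappa2\big[2\beta(\mu')-1+b\big]+O(\eps)+o_D(1)+o(1).
\]
Rescale $D$ by a factor $1+O(\eps)$ and let $\eps\to0$.\hfill$\square$

\section{Proof of Theorem~\ref{th:amp}}\label{app:amp}

We may take $\sigma=1$. Let $\delta=\mu\gamma$. Let $I(\rho)$ and
$m(\rho)=2I'(\rho)$ be the mutual information and the minimum mean squared error
of the channel $\sqrt\rho\,\Theta+Z$.

\emph{Step 1: the scalar channel.} Revealing whether $\Theta=0$ gives
$I(\rho)\le h_b(\gamma)+\frac\gamma2\ln(1+\rho)$ and
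$m(\rho)\ge\gamma/(1+\rho)$. Also $\rho m(\rho)\to\gamma$ as $\rho\to\infty$
\cite{wv}. In unit noise, soft thresholding at $\lambda$ has risk at most
$1+\lambda^2$ everywhere and at most $e^{-\lambda^2/2}$ at zero. Taking
$\lambda^2=2\ln(1/\gamma)$,
\begin{equation}\label{eq:soft}
\rho m(\rho)\le2\gamma\ln(e/\gamma)\le\delta/6 .
\end{equation}
We claim that
\begin{equation}\label{eq:elastic}
-\rho m'(\rho)\le\tfrac32m(\rho).
\end{equation}
Let $a=\rho/(1+\rho)$, and let $z$ be $\sqrt a$ times the channel output. Let
$p(z)$ be the posterior probability that $\Theta\ne0$, and let $w=1-p$. Then
$w'=-zpw$, and the posterior variance satisfies $\rho V=ap(1+wz^2)$. Write
$\langle\cdot\rangle$ for the average over $z\sim\N(0,\rho)$, which is the law
of $z$ given $\Theta\ne0$. Using $m'=-\E V^2$ \cite{gwsv},
\[
\rho m=\gamma a\langle1+wz^2\rangle,\qquad
-\rho^2m'=\gamma a^2\langle p(1+wz^2)^2\rangle .
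\]
Integration by parts gives
$\langle pwz^2\rangle=-\langle zw'\rangle\le\langle w\rangle$ and
$\langle pw^2z^4\rangle=-\frac12\langle z^3(w^2)'\rangle
\le\frac32\langle w^2z^2\rangle$. Hence
\[
\langle p(1+wz^2)^2\rangle
\le\big\langle p+\tfrac12w+\tfrac32pwz^2+\tfrac32w^2z^2\big\rangle
\le\tfrac32\langle1+wz^2\rangle .
\]
As $a\le1$, this proves \eqref{eq:elastic}.

\emph{Step 2: state evolution.} Add to each dither a known uniform integer in
$\{0,\dots,2^{k_0}-1\}$, which only relabels $\m q$. For $k\le k_0$, dropping
the $k$ lowest bits then gives a dithered quantizer of step
$\Delta_k=2^k\Delta$. In \emph{state} $(k,\alpha)$, a fraction $\alpha$ of the
measurements is known at step $\Delta_k$ and the rest at step $\Delta_{k+1}$.
Put
\[
h_{k,\alpha}(\tau)=\delta\big[\alpha H_1(\sqrt\tau/\Delta_k)
+(1-\alpha)H_1(\sqrt\tau/\Delta_{k+1})\big],\qquad
\rho(\tau)=2h_{k,\alpha}'(\tau).
\]
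By de Bruijn's identity, $\rho(\tau)$ is $\delta$ times the average Fisher
information of the quantization noise plus $\N(0,\tau)$ noise.

Run generalized approximate message passing on the Gaussian matrix $\Ph\Ps$. Its
nonlinearities are the posterior mean of $\Theta$ and the score of this smoothed
noise, both of which are Lipschitz. Its state evolution theorem
(\cite{rangan}, \cite[Theorem 1]{jm}) states that, after any fixed number $t$ of
iterations, $N^{-1}\|\x-\hat\x\|^2\to\tau_t$ almost surely, where
\[
\tau_0=\gamma,\qquad \tau_{t+1}=m(\rho(\tau_t)).
\]
The same holds if some measurements are left out, with the corresponding weights
in $h_{k,\alpha}$.

By Lemma~\ref{lem:scalar}(b), the map $\tau\mapsto m(\rho(\tau))$ is increasing
and $\rho(\tau)=O(\tau^{-1/2})$. So the map exceeds $\tau$ near $0$, and it is
below $\tau$ at $\gamma$. At any fixed point, \eqref{eq:soft} gives
$L(\sqrt\tau/\Delta_{k+1})\le\rho\tau/\delta\le1/6$. Hence
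$L(\sqrt\tau/\Delta_k)\le1/3$, and Lemma~\ref{lem:scalar}(b) gives
$-\tau\rho'/\rho\le0.55$. By \eqref{eq:elastic}, the derivative of the map at
that point is at most $1.5\times0.55<1$. The fixed point $\tau_{k,\alpha}$ is
therefore unique, is the limit of $\tau_t$, and is continuously differentiable
in $\alpha$ and $\Delta$.

\emph{Step 3: the code.} First send the indices at step $\Delta_{k_0}$. Their
entropy per source sample tends to zero as $k_0\to\infty$, uniformly in $N$.
Split the rows into $B$ equal batches. For $k=k_0-1,\dots,0$, refine the batches
one at a time from step $\Delta_{k+1}$ to step $\Delta_k$. Before refining a
batch, compute $\hat\x$ by message passing from all the \emph{other} batches.
Its limiting error $\tau$ tends to $\tau_{k,\alpha}$ as the number of iterations
and then $B$ grow. This convergence is uniform in $\alpha$, by uniqueness of the
fixed point and compactness.

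A row of the current batch is independent of $(\x,\hat\x)$. Measure it in the
units of $\G\x/\sqrt N$. Its prediction error is conditionally
$\N(0,\|\x-\hat\x\|^2/N)$, and so tends to $\N(0,\tau)$ in total variation. The
position $U'$ of the measurement in its current cell is uniform on
$[0,2\Delta_k)$ and independent of this error. The new bit is
$1\{U'\ge\Delta_k\}$. The decoder knows the left end of the cell minus the
prediction, which is the prediction error minus $U'$. Given this number, the
entropy of the bit tends to
\[
\ln2-h(\sqrt\tau Z+2\Delta_kU)+h(\sqrt\tau Z+\Delta_kU)
=H_1(\sqrt\tau/\Delta_k)-H_1(\sqrt\tau/\Delta_{k+1}).
\]
As $B\to\infty$, the rate spent on plane $k$ therefore tends to
$\int_0^1(\partial_\alpha h_{k,\alpha})(\tau_{k,\alpha})\,d\alpha$.

\emph{Step 4: summing the rates.} We integrate along the fixed points, as in the
area theorems of coding theory \cite{mmu}. Let
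\[
\Pi_{k,\alpha}=I(\rho)-\rho\tau/2+h_{k,\alpha}(\tau),
\]
evaluated at $\tau=\tau_{k,\alpha}$ and $\rho=\rho(\tau)$. This expression is
stationary in $\rho$ and in $\tau$. Hence the integral above equals
$\Pi_{k,1}-\Pi_{k,0}$. States $(k,1)$ and $(k-1,0)$ coincide, and $\Pi\ge0$ by
concavity of $I$. So the total rate is at most $\Pi_{0,1}$, plus a term that
can be made arbitrarily small.

In the final state, $\delta L(\sqrt\tau/\Delta)=\rho\tau\le\delta/6$. Thus
$\tau\to0$ as $\Delta\to0$, and by continuity $\tau$ takes every small value.
Then $\rho\to\infty$, $\rho\tau\to\gamma$ and $\sqrt\tau/\Delta\to s_\mu$.
Consequently
\[
\Pi_{0,1}\le h_b(\gamma)+\frac\gamma2\ln\frac\gamma\tau-\frac\gamma2
+\gamma\beta(\mu)+o(1)=R_0(\tau)+\gamma\big(\beta(\mu)-\tfrac12\big)+o(1).
\]
Choose $\tau$ slightly below $D$, and run enough iterations on all the rows.
Projecting onto a ball, as in Appendix~\ref{app:ach}, turns the almost sure
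error bound into a bound in expectation. The numbers of planes, batches and
iterations do not depend on $N$. Each iteration costs $O(N^2)$
operations.\hfill$\square$

\end{document}
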